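\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\title{\normalsize THE EXACT NULL DISTRIBUTIONS OF GREENWOOD'S AND JOHN'S STATISTICS AND A CLASSIFICATION OF THEIR CLOSED FORMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_n^2$ be the square sum of a symmetric Dirichlet vector with $n$ components, or of the $n$ normalized nonzero eigenvalues of a central Wishart matrix with scalar covariance matrix. This includes Greenwood's statistic, John's sphericity statistic and the purity of a random quantum state. For every $n$ the distribution function is obtained from an explicit bidiagonal differential system, as a finite sum of analytically continued Frobenius series with explicit constants. The monodromy of the system is computed, and it decides for all $n\ge3$ whether a closed form exists. Greenwood's distribution is piecewise elementary exactly for $n\le4$. For a non-integer Dirichlet order the distribution function cannot even be expressed by quadratures. John's distribution with dimension $p$, $m$ degrees of freedom and $n=\min(p,m)$ is piecewise elementary exactly for $n\le8$ if $p-m$ is odd, for $n\le6$ if $p$ and $m$ are even, and for $n=3$ if both are odd.
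\end{abstract}

\section{Introduction and Notation}

Greenwood (1946) measured the irregularity of a random division of the unit interval by
\[
U_n^2=Y_1^2+\ldots+Y_n^2 ,
\]
where the $Y_i$ are the spacings generated by $n-1$ independent uniform points. More generally, $(Y_1,\ldots,Y_n)$ may have a symmetric Dirichlet distribution of any order $\alpha>0$. Then $nU_n^2-1$ is the squared coefficient of variation of a gamma sample, and Greenwood's case is $\alpha=1$. There is also a matrix version. Let $W$ be a central $p\times p$ Wishart matrix with $m$ degrees of freedom and a scalar covariance matrix, and let the $Y_i$ be the $n=\min(p,m)$ nonzero eigenvalues of $W/\tr W$. For real $W$, $U_n^2$ is the locally best invariant statistic for sphericity of John (1971). For complex $W$ it is the purity of a subsystem of a random pure state.

In all these cases the explicit formulas for the distribution stop early. Moran (1947) studied Greenwood's statistic through its moments, and Gardner (1952) solved the case of three points, i.e.\ four spacings. Burrows (1979), Currie (1981) and Stephens (1981) turned to repeated numerical integration. Royen (2010) found orthogonal series and univariate integrals over parabolic cylinder functions for the Dirichlet case, and tabulated Greenwood's distribution up to $n=100$. Erdmann-Pham et al.\ (2020) reconstruct it from $M$ moments with an error $O(1/M)$. A closed form is still listed as unknown by Skowronek et al.\ (2024). For John's statistic the explicit formulas known to me end with dimension three, see John (1972) and Sugiura (1995). For the purity they end with $n=4$, see Giraud (2007) and the discussion in Vivo et al.\ (2016).

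The present paper determines these distributions for all $n$ and decides when they have a closed form. In section 2 a Fuchsian system of $n$ differential equations with bidiagonal coefficient matrices is derived. In section 3 the distribution function is written as a finite sum of its Frobenius solutions, with one new term at each point $1/k$. This is a counterpart of the formula of Fisher (1929) for the largest spacing. Section 4 gives the monodromy matrices. The main result, theorem 4 in section 5, yields the following classification for $n\ge3$. Here ``Liouvillian'' means expressible by algebraic operations, exponentials and indefinite integrals, and both properties are meant piecewise.

\begin{center}
\begin{tabular}{lll}
 & elementary & Liouvillian\\ \hline
Dirichlet, $\alpha\notin\mathbb N$ & never & never\\
Dirichlet, $\alpha\in\mathbb N$, and complex Wishart & iff $n\le4$ & always\\
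real Wishart, $p-m$ odd & iff $n\le8$ & always\\
real Wishart, $p$ and $m$ even & iff $n\le6$ & always\\
real Wishart, $p$ and $m$ odd & iff $n=3$ & iff $n=3$
\end{tabular}
\end{center}

Thus Gardner and Giraud had reached the last elementary cases, whereas elementary formulas for John's statistic exist well beyond dimension three. One of them is given in section 6. Unequal Dirichlet orders and non-null distributions are not treated.

Several tools come from the theory of Selberg integrals. Partial integration with elementary symmetric polynomials is the method of Aomoto (1987). Fuchsian systems were used for single eigenvalues by Davis (1972) and Forrester and Rains (2012), and for the trace of a Jacobi matrix by Forrester and Kumar (2022). Forrester and Rains also computed the monodromy of their system and noticed its degeneration for real matrices. The rotation of contours in lemma 2 follows Dotsenko and Fateev (1985).

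Now let $n\ge2$, $\alpha>0$ and $\beta\ge0$. For a real vector $y$ of any length put
\[
\Delta(y)=\prod_{i<j}|y_i-y_j| ,\qquad h(y)=\Delta(y)^\beta\prod_i|y_i|^{\alpha-1},
\]
and define
\begin{gather*}
N_r=r\alpha+\tfrac12\beta r(r-1),\qquad N=N_n,\\
M_r=\prod_{j=1}^r\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},\qquad
L_r=M_r\prod_{j=0}^{r-1}\Gamma(\alpha+j\beta/2).
\end{gather*}
The Laguerre and Gaussian forms of Selberg's integral (Forrester (2010), chapter 4) are
\begin{equation}\label{selberg}
\int_{(0,\infty)^r}h(x)e^{-\sum x_i}dx=L_r,\qquad
\int_{\mathbb R^r}\Delta(x)^\beta e^{-|x|^2/2}dx=(2\pi)^{r/2}M_r .
\end{equation}
On the hyperplane $H=\{y\in\mathbb R^n:\sum y_i=1\}$ we use $dy=dy_1\cdots dy_{n-1}$. The function $\rho=\Gamma(N)L_n^{-1}h$ is locally integrable on $H$, and it is a probability density on the simplex. Let $Y$ have this density and let
\[
F(w)=P\{U_n^2\le w\},\qquad U_n^2=|Y|^2 .
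\]
The Dirichlet case is $\beta=0$. The real Wishart case is $\beta=1$, $\alpha=(|p-m|+1)/2$, and the complex one is $\beta=2$, $\alpha=|p-m|+1$. For $n=2$ the variable $2U_2^2-1$ has a beta$((\beta+1)/2,\alpha)$ distribution.

We write $e_l$ for the elementary symmetric polynomials, $S_l$ for the power sums and $\ii$ for the imaginary unit. The intervals $J_k=(1/k,1/(k-1))$, $2\le k\le n$, are supplemented by $J_1=(1,\infty)$. Finally
\begin{equation}\label{P}
\lambda_j=e^{-\ii\pi(\alpha+j\beta)},\qquad \omega=e^{-\ii\pi\beta},\qquad
P_r(x)=\prod_{j=0}^{r-1}(x+\lambda_j),
\end{equation}
so that $P_r(0)=e^{-\ii\pi N_r}$. The polynomial with the conjugate coefficients is $\bar P_r$.

\section{A differential system for the distribution of $U^2$}

It is useful to consider the whole hyperplane $H$. Let $O_j$ be the set of $y\in H$ with exactly $j$ negative coordinates, and define the vector functions
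\begin{equation}\label{I}
I_j(w)=\Big(\int_{O_j\cap\{|y|^2\le w\}}e_l(y)\rho(y)\,dy\Big)_{l=1,\ldots,n},\qquad 0\le j\le n-1 .
\end{equation}
They are continuous, and $I_j$ vanishes exactly for $w\le1/(n-j)$. The first component of $I_0$ is $F$.

A smooth vector field $X$ is called admissible if it is tangent to all walls $y_i=0$ and $y_i=y_j$. Then $(Xy_i)/y_i$ and $X(y_i-y_j)/(y_i-y_j)$ are smooth, and hence so is $\rho^{-1}\dv(\rho X)$. If $X$ has compact support, its flow preserves each orthant $O$ of $H$ and multiplies $\rho\,dy$ by a smooth factor. Differentiation at time zero gives
\begin{equation}\label{ibp}
\int_O\dv(\rho X)\,dy=0 .
\end{equation}
So partial integration along admissible fields produces no boundary terms.

\begin{thm}
With $c_l=(n-l+1)(\alpha+\beta(n-l)/2)$, every $I_j$ satisfies on $\mathbb R$, in the sense of distributions, the system
\begin{equation}\label{sys}
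\Big(w-\frac1l\Big)f_l'+\frac{l+1}{l}f_{l+1}'=\frac{N+l-1}{2}f_l-\frac{c_l}{2l}f_{l-1},\qquad 1\le l\le n,
\end{equation}
where $f_0=f_1$ and $f_{n+1}=0$. The function $I_0$ is the only continuous solution which vanishes for $w<1/n$ and is constant with $f_1=1$ for $w>1$. On $J_1$ the functions $I_0,\ldots,I_{n-1}$ are a basis of all solutions.
\end{thm}

\begin{proof}
Consider the field $X_i=y_i\,\partial_ie_l-l\,y_ie_l/e_1$. It is admissible and tangent to all hyperplanes $e_1=\mathrm{const}$, so its divergence on $H$ may be computed in $\mathbb R^n$. We have
\begin{gather*}
\sum_i\partial_ie_l=(n-l+1)e_{l-1},\qquad
\sum_{i<j}\frac{y_i\partial_ie_l-y_j\partial_je_l}{y_i-y_j}=\binom{n-l+1}{2}e_{l-1},\\
\sum_iy_i^2\partial_ie_l=e_1e_l-(l+1)e_{l+1},
\end{gather*}
and $\rho e_l/e_1$ is homogeneous of degree $N-n+l-1$. Therefore, on $H$,
\begin{gather*}
\rho^{-1}\dv(\rho X)=c_le_{l-1}-l(N+l-1)e_l,\\
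X|y|^2=2(1-l|y|^2)e_l-2(l+1)e_{l+1}.
\end{gather*}
Apply (\ref{ibp}) to $\varphi(|y|^2)X$ with a test function $\varphi$. For $f=I_j$ it follows that
\[
2(1-lw)f_l'-2(l+1)f_{l+1}'-c_lf_{l-1}+l(N+l-1)f_l
\]
has derivative zero. It vanishes for $w<1/n$, which proves (\ref{sys}).

Since $c_1=N$, the system has the form
\begin{equation}\label{okubo}
(w-B)f'=\Lambda f ,
\end{equation}
where $B$ is upper bidiagonal with diagonal $1,\frac12,\ldots,\frac1n$, and $\Lambda$ is lower bidiagonal with diagonal $0,\frac{N+1}2,\ldots,\frac{N+n-1}2$. The moments $m_\nu=\int w^\nu f\,dw$ of a compactly supported solution satisfy $(\Lambda+\nu+1)m_\nu=\nu Bm_{\nu-1}$. Thus they all vanish, and $f=0$. The constant solutions form the line $\ker\Lambda$, so the uniqueness follows. A linear relation between the $I_j$ on $J_1$ would define a compactly supported solution, so it would hold on $\mathbb R$. This is impossible, because the supports of the $I_j$ begin at different points.
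\end{proof}

If $E_k$ denotes the spectral projection of $B$ for the eigenvalue $1/k$, then (\ref{okubo}) reads
\begin{equation}\label{fuchs}
f'=\sum_{k=1}^n\frac{E_k\Lambda}{w-1/k}\,f .
\end{equation}
So the system is Fuchsian, and its residues at the points $1/k$ have rank at most one.

\section{A finite representation of the distribution function}

For $1\le k\le n$ put $r=n-k$ and
\begin{gather}
q_k=\frac{k-1}2+\frac{\beta k(k-1)}4+N_r ,\label{q}\\
\gamma_k=\binom nk\frac{\Gamma(N)L_rM_k}{L_n}\,(2\pi)^{(k-1)/2}\,2^{-q_k}\,k^{N_r-k(\alpha-1)-\beta kr-1/2}.\label{gamma}
\end{gather}
All $q_k$ are positive. Let $G_k$ be the solution which coincides with $I_{n-k}$ on $J_k$, continued analytically to the upper half-plane. On the real axis $G_k$ always means the boundary value from above.

\begin{lemma}
With $z=w-1/k$ there is an expansion, convergent near $z=0$,
\begin{equation}\label{frob}
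G_k=z^{q_k}\sum_{\nu=0}^\infty g_\nu z^\nu,\qquad
g_0=\frac{\gamma_k}{\Gamma(q_k+1)}\Big(\binom kl k^{-l}\Big)_{l=1,\ldots,n}.
\end{equation}
Every solution has the form $f^0+(c+c'\log z)G_k$ near $1/k$, with a holomorphic $f^0$ and constants $c,c'$. The solutions tending to zero at $1/k$ are the multiples of $G_k$.
\end{lemma}

\begin{proof}
Near the point $(1/k,\ldots,1/k,0,\ldots,0)$ let $t\in\mathbb R^r$ be the vector of the last $r$ coordinates, $s=\sum t_i$, and write the first $k$ coordinates as $(1-s)/k+u_i$ with $\sum u_i=0$. Then $dy=du\,dt$ with $du=du_1\cdots du_{k-1}$, and
\begin{gather}
|y|^2-1/k=|u|^2-2s/k+Q(t),\qquad Q(t)=|t|^2+s^2/k,\label{local}\\
\rho=a(u,t)\,\Delta(u)^\beta h(t),\qquad a(0,0)=\Gamma(N)L_n^{-1}k^{-k(\alpha-1)-\beta kr},\nonumber
\end{gather}
where $a$ is smooth near $0$. For $z\downarrow0$ the set $O_r\cap\{|y|^2\le1/k+z\}$ shrinks to the $\binom nk$ permutations of this point. Substitute $u\to z^{1/2}u$, $t\to zt$. The measure $\Delta(u)^\beta h(t)\,du\,dt$ is multiplied by $z^{q_k}$. By this homogeneity and (\ref{selberg}), its mass on $\{t<0,\ |u|^2-2s/k\le1\}$ is
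\[
\frac{1}{\Gamma(q_k+1)}\cdot\frac{(2\pi)^{(k-1)/2}M_k}{2^{q_k-N_r}\sqrt k}\cdot\Big(\frac k2\Big)^{N_r}L_r .
\]
Hence $I_r=z^{q_k}(g_0+o(1))$.

Integration of (\ref{fuchs}) now gives $E_k\Lambda g_0=q_kg_0$. So the residue, having rank one, is diagonalizable with the eigenvalues $q_k,0,\ldots,0$. By the normal form at a Fuchsian point (Ilyashenko and Yakovenko (2008), section 16) the solutions are
\[
C(z)\big(v+z^{q_k}(c+c'(v)\log z)g_0\big),\qquad v\in\ker E_k\Lambda,\quad c\in\mathbb C,
\]
where $C$ is a holomorphic matrix, $C(0)$ is the identity, and $c'$ is a linear form. All assertions follow.
\end{proof}

Insertion of (\ref{frob}) in (\ref{okubo}) provides the recursion
\begin{equation}\label{rec}
\begin{split}
&(q_k+\nu+1)(k^{-1}-B)g_{\nu+1}=(\Lambda-q_k-\nu)g_\nu,\\
&E_k(\Lambda-q_k-\nu-1)g_{\nu+1}=0 .
\end{split}
\end{equation}
The first equation determines $g_{\nu+1}$ up to a multiple of $g_0$, and the second one fixes this multiple.

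To join the local solutions we need the following Fourier integrals.

\begin{lemma}
Let $K_j$ be the limit for $\varepsilon\downarrow0$ of $\int h(t)\exp(-\ii\sum t_i-\varepsilon\sum|t_i|)\,dt$, taken over the $t\in\mathbb R^r$ with exactly $j$ negative coordinates. Then
\[
\sum_{j=0}^rK_jx^j=e^{\ii\pi N_r/2}L_r\,P_r(x).
\]
\end{lemma}

\begin{proof}
Fix an orthant, put $\zeta_i=\zeta_+$ or $\zeta_-$ according to the sign of $t_i$, and consider $\int h(t)\exp(-\sum\zeta_i|t_i|)\,dt$. For positive $\zeta_\pm$ the substitution $v_i=\zeta_i|t_i|$ turns this into
\[
\int_{(0,\infty)^r}\prod_i\zeta_i^{-\alpha}v_i^{\alpha-1}e^{-v_i}\prod_{i<j}D_{ij}^\beta\,dv ,
\]
where $D_{ij}=|v_i-v_j|/\zeta_i$ for equal signs and $D_{ij}=v_i/\zeta_i+v_j/\zeta_j$ for opposite signs. Both integrals are holomorphic for $\Re\zeta_\pm>0$, so they agree there. Let $\zeta_\pm=\varepsilon\pm\ii$ and $\varepsilon\downarrow0$. In both cases $D_{ij}$ tends to $|v_i-v_j|/\zeta$, where $\zeta=\pm\ii$ belongs to the larger one of $v_i,v_j$. Thus the integrand tends, with domination, to $h(v)e^{-\sum v_i}$ times a product of phases. The coordinate whose $v_i$ exceeds exactly $\nu$ others contributes $\exp(\mp\ii\pi(\alpha+\nu\beta)/2)$. Summation over the orthants, with a weight $x$ for each negative sign, gives
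\[
\prod_{\nu=0}^{r-1}\big(xe^{\ii\pi(\alpha+\nu\beta)/2}+e^{-\ii\pi(\alpha+\nu\beta)/2}\big)=e^{\ii\pi N_r/2}P_r(x)
\]
for every ordering of the $v_i$. It remains to apply (\ref{selberg}).
\end{proof}

\begin{thm}
Let $n\ge2$, $\alpha>0$, $\beta\ge0$. For $w\in J_k$, $1\le k\le n$,
\begin{equation}\label{gen}
\sum_{j=0}^{n-1}I_j(w)x^j=\sum_{l=k}^nP_{n-l}(x)\,G_l(w).
\end{equation}
In particular, with the first components $G_{l,1}$ of the solutions \emph{(\ref{frob})},
\begin{equation}\label{cdf}
P\{U_n^2\le w\}=\sum_{1/w<l\le n}e^{-\ii\pi N_{n-l}}\,G_{l,1}(w),\qquad w>0 .
\end{equation}
\end{thm}

\begin{proof}
For $k=n$, (\ref{gen}) is the definition of $G_n$. Let $k<n$, $r=n-k$, $q=q_k$, and let $\tilde I_j$ be the continuation of $I_j$ from $J_{k+1}$ through the upper half-plane. Since $I_j$ is continuous, lemma 1 gives $I_j-\tilde I_j=d_jG_k$ on $J_k$, with $d_r=1$ and $d_j=0$ for $j>r$. By induction it suffices to show $\sum d_jx^j=P_r(x)$.

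Let $\chi$ be a smooth function which equals one near $1/k$ and has a small support. We evaluate
\[
\Omega_j(\tau)=\int_{O_j}\chi(|y|^2)e^{\ii\tau(|y|^2-1/k)}\rho\,dy=\int\chi(w)e^{\ii\tau(w-1/k)}I_{j,1}'(w)\,dw
\]
for $\tau\to+\infty$ in two ways. In the second integral write $I_j=\tilde I_j+d_jG_k1_{\{w>1/k\}}$. For the term $\tilde I_j$ the path can be moved above the point $1/k$, and repeated partial integration shows that this term decreases faster than any power of $\tau$. With (\ref{frob}) we obtain
\begin{equation}\label{om1}
\lim\tau^q\Omega_j(\tau)=d_j\gamma_ke^{\ii\pi q/2}.
\end{equation}

In the first integral use the admissible field $X_i=y_i^2(y_i-\kappa)$ with $\kappa=S_3/S_2$. It is tangent to $H$, and $X|y|^2=2\sum y_i^2(y_i-\kappa)^2$. On the support of the integrand this vanishes only at the $\binom nk$ points considered in lemma 1. By (\ref{ibp}) we may therefore restrict the integral to small neighbourhoods of these points, with a rapidly decreasing error. Include the cutoff in the function $a$ of (\ref{local}). After scaling, each point contributes $\tau^{-q}$ times
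\begin{equation}\label{scaled}
\int a(\tau^{-1/2}u,\tau^{-1}t)\,e^{\ii\psi}\Delta(u)^\beta h(t)\,du\,dt,\qquad
\psi=|u|^2-\frac{2s}k+\frac{Q(t)}\tau ,
\end{equation}
where $t$ has $j$ negative coordinates.

To pass to the limit, give $u$ the weight $\frac12$ and $t$ the weight $1$, and put $R=(|u|^4+|t|^2)^{1/2}$. Say that a function on $\{R\ge1\}$ has order $d$ if its derivatives of weight $\nu$ are $O(R^{d-\nu})$ for all $\nu$, uniformly in the parameters. The field
\[
Z=|u|^2\sum u_i\frac\partial{\partial u_i}-\sum t_i^2\frac\partial{\partial t_i}
\]
is tangent to the walls and raises the order by one. Its divergence with respect to $\Delta(u)^\beta h(t)\,du\,dt$ is a polynomial of weight one. On the support of the integrand $R/\tau$ is small. There
\[
Z\psi=2|u|^4+2|t|^2/k+O(|t|^3/\tau)\ge R^2/k,
\]
and $1/Z\psi$ has order $-2$. So each partial integration along $Z/Z\psi$ lowers the order of the amplitude by one. The amplitude in (\ref{scaled}) has order zero. On each orthant this remains true after multiplication by $\exp(-\varepsilon|u|^2-\varepsilon\sum|t_i|)$, $0\le\varepsilon\le1$. Split off a bounded region smoothly and integrate the rest by parts more than $q$ times. Dominated convergence then shows that the limits $\tau\to\infty$ and $\varepsilon\to0$ exist and may be interchanged. Hence (\ref{scaled}) tends to $K_j$ times a factor independent of $j$. Comparison with (\ref{om1}) gives $d_j=K_j/K_r$, and lemma 2 proves (\ref{gen}). Formula (\ref{cdf}) is the case $x=0$, extended to the points $1/k$ by continuity.
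\end{proof}

\noindent Remarks: For Greenwood's statistic the phases in (\ref{cdf}) are $(-1)^{n-l}$, and the formula is inclusion and exclusion over the faces of the simplex. For $\beta=0$ the constants $\gamma_n$ and $\gamma_1$ agree with the end-point asymptotics in lemma 1 of Royen (2010).

No integration is needed to evaluate (\ref{cdf}). At a regular point $w_0$ the Taylor coefficients of a solution satisfy $(\nu+1)(w_0-B)g_{\nu+1}=(\Lambda-\nu)g_\nu$. Starting from (\ref{frob}) and (\ref{rec}), any $w\in J_k$ is reached by finitely many geometrically convergent series. Each coefficient vector costs $O(n)$ arithmetic operations, since the matrices are bidiagonal.

\section{The monodromy of the system}

Let $V$ be the space of solutions in the upper half-plane. By theorem 1 and (\ref{gen}), $G_1,\ldots,G_n$ is a basis of $V$. Let $T_k$ denote analytic continuation along the loop which crosses the real axis downwards just left of $1/k$ and upwards just right of it. By lemma 1,
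\begin{equation}\label{T}
T_kf=f+a_k(f)\,G_k
\end{equation}
with a linear form $a_k$. Put $a_{kl}=a_k(G_l)$ and $\mu_k=e^{2\pi\ii q_k}$. We write $\gb kl$ for the Gaussian binomial coefficient with base $\omega$. For even $\beta$ it is $\binom kl$. For odd $\beta$
\begin{equation}\label{gauss}
\gb kl=0\ \text{ if $k$ is even and $l$ is odd},\qquad
\gb kl=\binom{\lfloor k/2\rfloor}{\lfloor l/2\rfloor}\ \text{ otherwise}.
\end{equation}

\begin{thm}
For all $n\ge2$, $\alpha>0$, $\beta\ge0$ and $r=n-k$,
\begin{gather}
a_{kk}=\mu_k-1,\qquad \sum_{l>k}a_{kl}P_{n-l}=P_r-\bar P_r ,\label{a1}\\
a_{kl}=\mu_k(-\lambda_r)^{l-k}\gb kl ,\qquad l<k.\label{a2}
\end{gather}
\end{thm}

\begin{proof}
The value of $a_{kk}$ follows from (\ref{frob}). Denote the right side of (\ref{gen}) by $\mathcal I_k(x)$. The continuation of $\mathcal I_{k+1}$ from $J_{k+1}$ to $J_k$ above $1/k$ is $\mathcal I_k-P_rG_k$. The $I_j$ are real, so its continuation below $1/k$ is $\mathcal I_k-\bar P_rG_k$. Thus $T_k\mathcal I_{k+1}=\mathcal I_{k+1}+(P_r-\bar P_r)G_k$, which is (\ref{a1}).

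The remaining coefficients are found from the continuation $T=T_1T_2\cdots T_n$ along a large circle. Let $\Sigma=\{\theta\in\mathbb R^n:S_1=0,\ S_2=1\}$, $\mathbf 1=(1,\ldots,1)$ and $\varrho=(w-1/n)^{1/2}$. In polar coordinates, for large $w$ and $1\le j\le n-1$,
\begin{equation}\label{inf}
I_{j,l}'(w)=\mathrm{const}\cdot\varrho^{N+l-3}\varphi_{jl}(1/\varrho),\qquad
\varphi_{jl}(\varepsilon)=\int(e_lh)(\theta+\varepsilon\mathbf 1/n)\,d\theta ,
\end{equation}
where the integral extends over the $\theta\in\Sigma$ for which the argument has $j$ negative coordinates. The function $\varphi_{jl}$ is analytic at $\varepsilon=0$. To see this, consider near $\Sigma$ the analytic admissible field
\[
X_i=\frac{x_i^2-\kappa x_i}{S_2-\kappa S_1},\qquad \kappa=\frac{nS_3-S_1S_2}{nS_2-S_1^2}.
\]
It satisfies $XS_1=1$ and $X(S_2-S_1^2/n)=0$. Its flow maps $\Sigma$ onto $\Sigma+\varepsilon\mathbf 1/n$, preserves the signs of the coordinates, and multiplies the finite measure $h\,d\theta$ by an analytic function of $(\theta,\varepsilon)$.

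The substitution $\theta\to-\theta$ gives $\varphi_{jl}(-\varepsilon)=(-1)^l\varphi_{n-j,l}(\varepsilon)$. Along the large circle $\varrho$ becomes $e^{\ii\pi}\varrho$, so $I_j'$ becomes $-e^{\ii\pi N}I_{n-j}'$. The constant solutions are the multiples of $\mathcal I_1(0)$, which is $I_0$ on $J_1$. Consequently
\begin{equation}\label{Tinf}
T\mathcal I_1(x)=-e^{\ii\pi N}\big(x^n\mathcal I_1(1/x)-\mathcal I_1(0)\,D(x)\big)
\end{equation}
with a monic polynomial $D$ of degree $n$.

Identify a linear form $\ell$ on $V$ with the polynomial $g=\ell(\mathcal I_1(x))=\sum g_lP_{n-l}$, where $g_l=\ell(G_l)$. Then $\ell\circ T_k$ corresponds to $g+g_kA_k$ with $A_k=\sum_la_{kl}P_{n-l}$. Take $g=\bar P_r$. It is monic of degree $r$, so $g_l=0$ for $l<k$ and $g_k=1$. Hence $T_1,\ldots,T_{k-1}$ leave it unchanged, and $T_k$ turns it into $\bar P_r+A_k$. By (\ref{a1})
\begin{equation}\label{AP}
\bar P_r+A_k=\mu_kP_r+\sum_{l<k}a_{kl}P_{n-l},
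\end{equation}
and this is left unchanged by $T_{k+1},\ldots,T_n$. So it corresponds to $\ell\circ T$, and (\ref{Tinf}) yields
\begin{equation}\label{AD}
\bar P_r+A_k=-e^{\ii\pi(N+N_r)}\big(x^kP_r-D\big).
\end{equation}
For $k=1$ the left side is $e^{2\pi\ii N_{n-1}}P_{n-1}$. This forces $D=(x+\lambda_{n-1})P_{n-1}=P_n$. Newton's interpolation formula for $x^k$ at the nodes $-\lambda_r,-\lambda_r\omega,-\lambda_r\omega^2,\ldots$ gives
\begin{equation}\label{newton}
x^kP_r=\sum_{l=0}^k(-\lambda_r)^l\gb kl P_{n-l}.
\end{equation}
Now (\ref{a2}) follows by comparing (\ref{AP}) with (\ref{AD}).
\end{proof}

On $J_k$ the cdf $F$ is the first component of the solution $\Phi_k=\mathcal I_k(0)$. We shall need the following consequence of the proof. For integer $\beta$ and $2\le k<b\le n$,
\begin{equation}\label{nonzero}
a_b(\Phi_k)\ne0\quad\text{if $\beta$ is even or $b$ is odd.}
\end{equation}
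Indeed, with $r=n-b$, (\ref{AD}) and (\ref{newton}) show that $a_b(\Phi_k)+\bar P_r(0)$ has the same modulus as $\sum_{l=k}^b(-\lambda_r)^l\gb bl P_{n-l}(0)$. This is a partial sum of (\ref{newton}) at $x=0$. By the remainder term of Newton's formula its modulus is $\gb{b-1}{k-1}$. Under the given conditions this number is $0$ or at least $2$, whereas $|\bar P_r(0)|=1$.

\medskip
\noindent Remark: If $\alpha$ and $\beta$ are integers, the $P_r$ are real and $a_{kl}=0$ for $l>k$. Then $G_l$ has no singularity to the right of $1/l$, and $(w-1/l)^{-q_l}G_l$ is a power series in $(w-\frac1l)/(w-\frac1{l+1})$ with radius of convergence at least one. So each term of (\ref{cdf}) is given by a single series which converges geometrically on all of $[1/l,1]$.

\section{Closed forms of the distribution function}

A function is elementary if it lies in a field obtained from $\mathbb C(w)$ by successively adjoining algebraic elements, exponentials and logarithms. It is Liouvillian if primitives may also be adjoined. The second class contains the polylogarithms, the error function and the incomplete beta and gamma functions. Definite integrals depending on a parameter, such as those of Royen (2010), are not among the permitted operations. We call $F$ elementary, Liouvillian or algebraic if it is so on each of $J_2,\ldots,J_n$.

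Three classical facts are used. A group is virtually solvable if it has a solvable subgroup of finite index.

\begin{enumerate}
\item[(F1)] A solution of a Fuchsian system is Liouvillian if and only if the monodromy group acts on the span of its branches as a virtually solvable group. It is algebraic if this action is finite. See van der Put and Singer (2003), theorems 1.43 and 5.8, and Khovanskii (2014).
\item[(F2)] An irreducible virtually solvable subgroup of $GL_2(\mathbb C)$ either permutes two lines or has the projective image $A_4$, $S_4$ or $A_5$. In particular it contains no unipotent element other than the identity. See van der Put and Singer (2003), chapter 4.
\item[(F3)] If an element $g$ of a differential field $K$ with constants $\mathbb C$ has an elementary primitive, then $g=v'+\sum c_iu_i'/u_i$ with $v,u_i\in K$ and $c_i\in\mathbb C$ (Liouville, see Rosenlicht (1972)). If primitives of elements of $K$ are algebraically dependent over $K$, then a nontrivial linear combination of them with constant coefficients lies in $K$ (Ostrowski (1946)).
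\end{enumerate}

By (\ref{sys}), $f_{l+1}$ is obtained from $f_1,\ldots,f_l$ by one integration. Hence $F$ is Liouvillian on $J_k$ if and only if the whole vector $\Phi_k$ is Liouvillian. From (\ref{T}) we also note that $T_k^2=1$ if $\mu_k=-1$, that $T_k$ is unipotent if $\mu_k=1$, and that $T_k$ and $T_l$ commute if $a_{kl}=a_{lk}=0$.

\begin{lemma}
Let $V_0\subset V_1$ be invariant subspaces, each spanned by some of the $G_k$. Suppose that on $V_0$ and on $V_1/V_0$ the $T_k$ commute and satisfy $T_k^2=1$. Then all solutions in $V_0$ are algebraic, and all solutions in $V_1$ are elementary.
\end{lemma}

\begin{proof}
Both spaces have bases of common eigenvectors. An eigenvector of $T_k$ with eigenvalue $-1$ is a multiple of $G_k$, or of its class. So each common eigenvector has the eigenvalue $-1$ for at most one $k$. It transforms like a function $\sigma$ from the set $\{1\}\cup\{(w-1/k)^{1/2}:1\le k\le n\}$.

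A single-valued function with at most power growth at the singular points is rational. Hence $V_0$ has a basis $\sigma_jR_j$ with rational vectors $R_j$. Complete the $R_j$ to a basis of $\mathbb C(w)^n$. If $f\in V_1$ represents an eigenvector of type $\sigma$ in $V_1/V_0$, then its coordinates along the added vectors transform like $\sigma$. Thus $f=\sum x_j\sigma_jR_j+\sigma R$ with a rational vector $R$. Insertion in (\ref{fuchs}) shows that $x_j'$ is $\sigma/\sigma_j$ times a rational function. This involves only the square root of a polynomial of degree at most two, so $x_j$ is elementary.
\end{proof}

\begin{lemma}
Suppose that the $T_k$ are simultaneously triangular with diagonal entries $\pm1$. Let $\mu_b=\mu_c=1$, $a_{bc}=0$ and $a_{cb}\ne0$. If $f\in V$ and $a_b(f)\ne0$, then the first component $f_1$ is not elementary.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the ring of polynomials, with algebraic coefficients, in logarithms of algebraic functions. We first show that an elementary primitive of any $g\in\mathcal L$ lies in $\mathcal L$. By (F3) we can write $g\in K[\theta_1,\ldots,\theta_d]$ with a field $K$ of algebraic functions and algebraically independent logarithms $\theta_j$. Apply (F3) in $K(\theta_1,\ldots,\theta_d)$ and factor the $u_i$. Then each $u_i$ either lies in $K$ or is an irreducible polynomial with leading coefficient one in a graded monomial order, and we may take the $u_i$ distinct. For such a polynomial $u$ the derivative $u'$ is nonzero and has a smaller leading monomial, so $u$ does not divide $u'$. A pole of $v$ along $u$ would give $v'$ a pole of order at least two, which nothing could cancel. So $v$ is a polynomial. Then the simple poles $u_i'/u_i$ with $u_i\notin K$ cannot occur either, and the primitive $v+\sum c_i\log u_i$ lies in $\mathcal L$.

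Now suppose that $f_1$ is elementary. The span of its branches contains a common eigenfunction $y\ne0$ with eigenvalues $\pm1$, and $y^2$ is rational. The function $(f_1/y)'$ is elementary. Its branches span a space of smaller dimension, again with power growth and triangular monodromy with diagonal $\pm1$. By induction on the dimension and the first step, $f_1\in\mathcal L$.

Choose the loops for $T_b$ and $T_c$ so that they avoid the singularities of this representation. For a suitable $e\ge1$ their $e$-th powers restore all algebraic functions involved and add constants to the logarithms. So they commute on $f_1$. But (\ref{T}) gives
\[
(T_c^eT_b^e-T_b^eT_c^e)f=e^2a_b(f)\,a_{cb}\,G_c ,
\]
and the first component of $G_c$ is not zero.
\end{proof}

\begin{thm}
Let $n\ge3$ and $2\le k\le n$. First let $\beta$ be an even integer, which includes the symmetric Dirichlet and the complex Wishart case.
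\begin{enumerate}
\item[(a)] If $\alpha\notin\mathbb N$, then $F$ is not Liouvillian on any $J_k$.
\item[(b)] If $\alpha\in\mathbb N$, then $F$ is Liouvillian. It is elementary on $J_k$ if and only if $\lceil n/2\rceil-\lceil k/2\rceil\le1$. In particular $F$ is elementary if and only if $n\le4$.
\end{enumerate}
Now let $F$ be the null cdf of John's statistic with dimension $p$, $m$ degrees of freedom and $n=\min(p,m)$.
\begin{enumerate}
\item[(c)] If $p-m$ is odd, then $F$ is Liouvillian. It is elementary on $J_k$ if and only if $\lceil n/4\rceil-\lceil k/4\rceil\le1$. In particular $F$ is elementary if and only if $n\le8$. It is algebraic for $n\le4$.
\item[(d)] If $p$ and $m$ are even, then $F$ is Liouvillian. It is elementary for $n\le6$. For $n\ge8$ it is not elementary on any $J_k$ with $k\le\max(2,n-8)$.
\item[(e)] If $p$ and $m$ are odd, then $F$ is algebraic for $n=3$. For $n\ge5$ it is not Liouvillian on any $J_k$ with $k\le\max(2,n-4)$.
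\end{enumerate}
\end{thm}

\begin{proof}
(a) All $\lambda_j$ equal $\lambda=e^{-\ii\pi\alpha}$, and $\delta=\lambda^{-1}-\lambda\ne0$. Theorem 3 gives $\mu_k=(-1)^{k-1}\lambda^{-2(n-k)}$ and
\begin{equation}\label{even}
a_{kl}=\mu_k(-\lambda)^{l-k}\binom kl\ \ (l<k),\qquad
a_{kl}=-\binom{n-k}{l-k}\delta^{l-k}\ \ (l>k).
\end{equation}
The span of the branches of $\Phi_k$ contains $G_n$, by (\ref{nonzero}) or because $\Phi_n=G_n$. Since $a_{ln}\neq0$ for all $l<n$, it is the whole space $V$. By (F1) it suffices to find a subgroup of the monodromy group which is not virtually solvable.

Consider $T_n$ and $T_{n-1}$ on the plane spanned by $G_n$ and $G_{n-1}$. We have
\[
a_{n,n-1}a_{n-1,n}=(-1)^{n-1}n(\lambda^{-2}-1)\ne0 .
\]
Hence neither $G_n$ nor $G_{n-1}$ spans an invariant line. Any other invariant line would be annihilated by $a_n$ and $a_{n-1}$, which requires this product to equal $(\mu_n-1)(\mu_{n-1}-1)$. The latter number is $0$ for odd $n$ and $-2(\lambda^{-2}-1)$ for even $n$. So the action is irreducible. For odd $n$, $T_n$ is a nontrivial unipotent element, and (F2) applies.

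For even $n$ the values of $\tr^2/\det$ for $T_n$, $T_{n-1}$ and $T_nT_{n-1}$ are
\[
0,\qquad 4\cos^2\pi\alpha,\qquad 4(n-1)^2\sin^2\pi\alpha .
\]
In $A_4$, $S_4$ and $A_5$ this invariant is less than $3$ for every element other than the identity. But $4\cos^2\pi\alpha<3$ makes the third value greater than $9$. If the group permutes two lines, two of the three elements interchange them and have trace zero. This requires $\cos\pi\alpha=0$.

It remains to treat even $n\ge4$ with $\lambda^2=-1$. Then all $\mu_k=-1$ and $\delta=-2\lambda$. In the basis $(-\lambda)^{-l}G_l$, $l=n,n-1,n-2$, the negatives of the coefficients in (\ref{T}) form the first of the matrices
\[
\begin{pmatrix}2&n&\binom n2\\2&2&n-1\\4&4&2\end{pmatrix},\qquad
2\begin{pmatrix}1&\xi&\xi\eta\\ \xi&1&\eta\\ \xi\eta&\eta&1\end{pmatrix},
\]
where $\xi=\sqrt{n/2}$ and $\eta=\sqrt{n-1}$. A positive rescaling of the basis turns it into the second one. This symmetric matrix has a negative principal minor of order two and the determinant $8(\xi^2-1)(\eta^2-1)>0$. So it defines a form of signature $(+,-,-)$, and $T_n,T_{n-1},T_{n-2}$ are the reflections in three independent positive vectors. On the associated hyperbolic plane they act as half-turns about three non-collinear points. Thus $T_nT_{n-1}$ and $T_{n-1}T_{n-2}$ are translations along distinct intersecting geodesics. Sufficiently high powers of them generate a free group of rank two. This proves (a).

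(b) and (c) Here $\alpha$ and $\beta$ are integers, so $a_{kl}=0$ for $l>k$ and
\[
\mu_k=(-1)^{k-1+\beta k(k-1)/2}.
\]
The monodromy is triangular with diagonal $\pm1$, and $F$ is Liouvillian by (F1). Divide the positive integers into consecutive blocks, of length $2$ in case (b) and of length $4$ in case (c). On each block the $\mu_k$ are $(1,-1)$ in case (b) and $(1,1,-1,-1)$ in case (c). In case (c), (\ref{gauss}) also gives $a_{l+1,l}=0$ for odd $l$. Hence, on the subquotient spanned by the $G_l$ of one block, the $T_k$ with $\mu_k=1$ act trivially and the others commute and have square one.

If $\{k,\ldots,n\}$ meets at most two blocks, apply lemma 3 with $V_1$ spanned by $G_k,\ldots,G_n$ and $V_0$ spanned by those of them which belong to the last block. So $\Phi_k$ is elementary, and it is algebraic if only one block is met. If at least three blocks are met, let $b$ and $c$ be the first indices of the second and the third one. They are odd, $k<b<c\le n$, $\mu_b=\mu_c=1$, $a_{bc}=0$ and $a_{cb}\ne0$. By (\ref{nonzero}) and lemma 4, $F$ is not elementary on $J_k$.

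In the last two cases $\beta=1$ and $\alpha-\frac12$ is an integer. The $\lambda_j$ alternate between $\ii$ and $-\ii$, so $P_{2j}=(x^2+1)^j$ and $P_{2j+1}-\bar P_{2j+1}=2\lambda_0P_{2j}$. Theorem 3 gives
\begin{equation}\label{half}
\mu_k=(-1)^{n-1+k(k-1)/2},\qquad a_{k,k+1}=2\lambda_0\ \text{ if $n-k$ is odd},
\end{equation}
and all other $a_{kl}$ with $l>k$ vanish.

(d) Now $n$ is even. By (\ref{gauss}) and (\ref{half}), $a_{kl}\ne0$ with $l\ne k$ is possible only if $l$ precedes $k$ in the order $2,4,\ldots,n,1,3,\ldots,n-1$. So the monodromy is triangular with diagonal $\pm1$, and $F$ is Liouvillian. We have $\mu_k=1$ exactly for $k\equiv2,3 \pmod 4$.

For $n\le6$ let $V_0$ be spanned by the $G_l$ with $l\in\{3,5,6\}$, $l\le n$. This subspace is invariant. Only the involution $T_5$, if present, acts nontrivially on it. On $V/V_0$ only the involutions $T_1$ and $T_4$ act nontrivially, and they commute because $a_{14}=a_{41}=0$. Lemma 3 shows that $F$ is elementary. For $n\ge8$ and $k\le\max(2,n-8)$ there are indices $b\equiv3\pmod4$ and $c=b+4$ with $k<b<c\le n$. Then (\ref{nonzero}) and lemma 4 apply.

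(e) Now $n$ is odd. For $n=3$ the plane spanned by $G_2$ and $G_3$ is invariant and contains $\Phi_2$ and $\Phi_3$. On it $T_1$ is the identity, $\mu_2=\mu_3=-1$ and $a_{23}a_{32}=2$. So $T_2T_3$ has trace $0$ and determinant $1$, the group is dihedral of order $8$, and $F$ is algebraic.

For $n\ge5$ and $k\le\max(2,n-4)$ there is an index $b\equiv1\pmod4$ with $k<b\le n$. We have $\mu_{b-1}=\mu_b=1$ and $a_{b-1,b}\,a_{b,b-1}\ne0$. By (\ref{nonzero}) the span of the branches of $\Phi_k$ contains $G_b$, and hence $G_{b-1}$. On their plane $T_{b-1}$ and $T_b$ are nontrivial unipotent maps with different fixed lines. By (F2) and (F1), $F$ is not Liouvillian on $J_k$.
\end{proof}

\section{An explicit distribution of John's statistic}

The monodromy can also be used to write down the elementary formulas. As an example let $p=m=4$, so that $n=4$, $\alpha=\frac12$, $\beta=1$ and $N=8$. With
\[
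\Psi(s)=s-\frac83s^3+\frac{11}5s^5-\frac{16}{35}s^7-\frac12(1-s^2)^3\log\Big|\frac{1+s}{1-s}\Big|,\qquad A=\frac{35}{216\sqrt3},
\]
the null distribution of John's statistic is
\begin{equation}\label{example}
P\Big\{\frac{\tr W^2}{(\tr W)^2}\le w\Big\}=
\begin{cases}
A\,\Psi\big(\sqrt{12w-3}\big), & \frac14\le w\le\frac12,\\[1ex]
1-256A\,\Psi\big(\sqrt{3(1-w)/2}\big), & \frac12\le w\le1 .
\end{cases}
\end{equation}

To prove this, note that $q_4=q_1=\frac92$ and $q_3=3$. By (\ref{inf}), where $\varphi_{j1}(0)=0$, the first component of every solution is $O(|w|^{7/2})$ at infinity. By theorem 3, $G_3$ is single-valued. It is bounded near the points $1/k$, so $G_{3,1}$ is a polynomial, and therefore a multiple of $(w-\frac13)^3$.

The solution $G_4$ changes sign under $T_4$, acquires a multiple of $G_3$ under $T_3$, and is fixed by $T_1$ and $T_2$. With $s=\sqrt{12w-3}$ the function $(1-s^2)^3\operatorname{artanh}s$ behaves in the same way. So $G_{4,1}$ differs from a multiple of it by an odd polynomial in $s$ of degree at most $7$. Since $G_{4,1}=O(s^9)$ at $s=0$, it is a multiple of $\Psi(s)$ on $J_4$. The same argument applies to $G_1$ with $s=\sqrt{3(1-w)/2}$.

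The constants follow from $\gamma_4=10080\sqrt\pi$ and $\gamma_1=315\sqrt{\pi/2}$. By (\ref{cdf}), $F=G_{4,1}-\ii G_{3,1}=\Re\,G_{4,1}$ on $J_3$, and $F=1-e^{-9\pi\ii/2}G_{1,1}$ on $J_2$. This gives (\ref{example}). As a check, both expressions take the value
\[
\frac2{27}+\frac{35}{54\sqrt3}\log(2+\sqrt3)\approx0.5669
\]
at $w=\frac12$.

\section*{References}
\begin{description}
\item[] Aomoto, K. (1987) Jacobi polynomials associated with Selberg integrals, \emph{SIAM Journal on Mathematical Analysis} \textbf{18}, 545--549.
\item[] Burrows, P.M. (1979) Selected percentage points of Greenwood's statistic, \emph{Journal of the Royal Statistical Society, Series A}, \textbf{142}, 256--258.
\item[] Currie, I.D. (1981) Further percentage points of Greenwood's statistic, \emph{Journal of the Royal Statistical Society, Series A}, \textbf{144}, 360--363.
\item[] Davis, A.W. (1972) On the marginal distributions of the latent roots of the multivariate beta matrix, \emph{Annals of Mathematical Statistics} \textbf{43}, 1664--1670.
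\item[] Dotsenko, V.S. and Fateev, V.A. (1985) Four-point correlation functions and the operator algebra in 2D conformal invariant theories with central charge $c\le1$, \emph{Nuclear Physics B} \textbf{251}, 691--734.
\item[] Erdmann-Pham, D.D., Terhorst, J. and Song, Y.S. (2020) Exact and arbitrarily accurate non-parametric two-sample tests based on rank spacings, arXiv:2008.06664.
\item[] Fisher, R.A. (1929) Tests of significance in harmonic analysis, \emph{Proceedings of the Royal Society of London, Series A}, \textbf{125}, 54--59.
\item[] Forrester, P.J. (2010) \emph{Log-Gases and Random Matrices}, Princeton University Press, Princeton.
\item[] Forrester, P.J. and Kumar, S. (2022) Differential recurrences for the distribution of the trace of the $\beta$-Jacobi ensemble, \emph{Physica D} \textbf{434}, 133220.
\item[] Forrester, P.J. and Rains, E.M. (2012) A Fuchsian matrix differential equation for Selberg correlation integrals, \emph{Communications in Mathematical Physics} \textbf{309}, 771--792.
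\item[] Gardner, A. (1952) Greenwood's ``Problem of intervals'': an exact solution for $n=3$, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{14}, 135--139.
\item[] Giraud, O. (2007) Purity distribution for bipartite random pure states, arXiv:0710.2045.
\item[] Greenwood, M. (1946) The statistical study of infectious diseases, \emph{Journal of the Royal Statistical Society} \textbf{109}, 85--110.
\item[] Ilyashenko, Yu. and Yakovenko, S. (2008) \emph{Lectures on Analytic Differential Equations}, American Mathematical Society, Providence.
\item[] John, S. (1971) Some optimal multivariate tests, \emph{Biometrika} \textbf{58}, 123--127.
\item[] John, S. (1972) The distribution of a statistic used for testing sphericity of normal distributions, \emph{Biometrika} \textbf{59}, 169--173.
\item[] Khovanskii, A. (2014) \emph{Topological Galois Theory}, Springer, Heidelberg.
\item[] Moran, P.A.P. (1947) The random division of an interval, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{9}, 92--98.
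\item[] Ostrowski, A. (1946) Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies, \emph{Acta Mathematica} \textbf{78}, 315--318.
\item[] Rosenlicht, M. (1972) Integration in finite terms, \emph{American Mathematical Monthly} \textbf{79}, 963--972.
\item[] Royen, T. (2010) The distribution of the square sum of Dirichlet random variables and a table with quantiles of Greenwood's statistic, arXiv:1008.4059.
\item[] Skowronek, K., Arendarczyk, M., Zimroz, R. and Wy{\l}oma\'nska, A. (2024) Modified Greenwood statistic and its application for statistical testing, arXiv:2405.11834.
\item[] Stephens, M.A. (1981) Further percentage points for Greenwood's statistic, \emph{Journal of the Royal Statistical Society, Series A}, \textbf{144}, 364--366.
\item[] Sugiura, N. (1995) Exact nonnull distributions of sphericity tests for trivariate normal population with power comparison, \emph{American Journal of Mathematical and Management Sciences} \textbf{15}, 355--374.
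\item[] van der Put, M. and Singer, M.F. (2003) \emph{Galois Theory of Linear Differential Equations}, Springer, Berlin.
\item[] Vivo, P., Pato, M.P. and Oshanin, G. (2016) Random pure states: quantifying bipartite entanglement beyond the linear statistics, arXiv:1602.01230.
\end{description}

\end{document}
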